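# Linear Convergence on the Grassmannian When the Riemannian Regularity Condition Holds Only on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Ding, Tsakiris, Robinson and Vidal proved that a subgradient method on the Grassmannian converges linearly when every subgradient it uses satisfies a Riemannian regularity condition (RRC). We show that a different method needs the condition only on average over time. Individual directions may point away from the target, at times chosen by an adversary. If the directions have norm at most $\xi$ and average alignment at least $\alpha>0$, our method visits a $\delta$-neighborhood of the target within $O(\kappa^2\log(\kappa/\delta))$ queries, where $\kappa=\xi/\alpha$. The bound is free of the dimension and is optimal up to an absolute constant as $\delta\to0$. A polynomial-time version loses a factor $O(\log 2\kappa)$. A selection step turns either version into an R-linearly convergent method, which we apply to subspace and dictionary learning.

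## 1 Introduction

Robust subspace learning and orthogonal dictionary learning lead to non-smooth minimization over the Grassmannian. Zhu et al. [1] treat both through the RRC, which asks that a negative subgradient have a component of at least $\alpha$ toward the target. If the subgradients have norm at most $\xi$, their Theorem 1 gives convergence with factor $\sqrt{1-3/(4\kappa^2)}$ per iteration.

Related guarantees also impose a condition at every iteration. Linear rates are known for sharp weakly convex problems on the Stiefel manifold [2] and for aligned vector fields on the sphere [3]. Deterministic errors are tolerated if each is smaller than the sharpness constant [4]. The stochastic results [5, 6] need a sharpness or drift inequality in conditional expectation at each step.

Less is known when some directions are wrong. Turan et al. [7] study corruptions at random times, and Gösgens and Van Parys [8] give sublinear convex bounds under an adversarial budget. In one dimension the problem is binary search with lies, where logarithmic complexity survives any fraction of lies below one half in each prefix [9]. Methods that reweight a density, such as [10], handle corruption in higher dimensions, but their bounds grow with the dimension. We know of no dimension-free linear rate under a time-averaged condition.

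Our contributions are the following.

- Proposition 1 bounds the total alignment of an **arbitrary** sequence of bounded directions with every target that the method has not approached. It assumes no regularity.
- Theorem 1 deduces that positive average alignment gives the same order of query complexity as the pointwise RRC gives in [1]. Proposition 2 is a matching lower bound.
- Theorem 2 gives a single R-linearly convergent sequence whenever the long-run average is positive. It covers adversarially corrupted subgradients and adversarially ordered data streams.

The method stores past directions and costs much more per query than that of [1]. Section 5 lists the limitations.

## 2 Background and Notation

A point of the Grassmannian $\mathbb G(c,D)$ is represented by $B\in\mathbb R^{D\times c}$ with $B^\top B=I$. A matrix $G$ is tangent at $B$ if $B^\top G=0$. Matrix norms are Frobenius norms. For principal angles $\phi_i$ between $A$ and $B$, put

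$$\rho(A,B)^2=\sum_i\sin^2\phi_i,\qquad \operatorname{dist}(A,B)^2=2\sum_i(1-\cos\phi_i).$$

Then $\rho\le\operatorname{dist}\le\sqrt2\,\rho$. The target is $B^\star$, its projector is $\Pi^\star=B^\star B^{\star\top}$, and $\mathcal P_{B^\star}(B)$ is its orthonormal basis nearest to $B$.

The map $x(B)=BB^\top/\sqrt2$ embeds $\mathbb G(c,D)$ as a manifold $\mathcal M$ of symmetric matrices, with $\|x(A)-x(B)\|=\rho(A,B)$. Its differential $G\mapsto(GB^\top+BG^\top)/\sqrt2$ preserves norms. We write $\operatorname{grad}$ for the tangential part of the Euclidean gradient.

At time $k$ a method queries $B_k$ and receives a tangent direction $G_k$ with $\|G_k\|\le\xi$. It sees no function values. It is given $B_{\rm in}$ and $R\le1/10$ such that $\rho(B_{\rm in},B^\star)\le R$. Our queries stay within $4R$ of $B_{\rm in}$, so $d_k:=\rho(B_k,B^\star)\le5R$.

## 3 A Multiscale Method for Averaged Regularity

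### 3.1 The $(\alpha,\bar\alpha)$-Averaged Riemannian Regularity Condition

The $(\alpha,\epsilon,B^\star)$-RRC of [1] provides, whenever $0<\operatorname{dist}(B,B^\star)\le\epsilon$, a Riemannian subgradient $G=\mathcal G(B)$ with

$$\frac{\langle G,\,B-\mathcal P_{B^\star}(B)\rangle}{\operatorname{dist}(B,B^\star)}\ge\alpha. \tag{1}$$

We use the orthogonal projection $\Pi^\star B$ in place of $\mathcal P_{B^\star}(B)$ and define the *alignment*

$$a_k=\frac{\langle G_k,\,B_k-\Pi^\star B_k\rangle}{d_k}\in[-\xi,\xi],$$

with $a_k=\xi$ when $d_k=0$. The two quotients are close.

**Lemma 1.** *If $d_k>0$, then $a_k$ differs from the left side of (1), evaluated at $(B_k,G_k)$, by at most $\xi d_k^2$.*

To allow random directions, let $(\mathcal F_k)$ be a filtration such that $B_k$ and all earlier answers are $\mathcal F_k$-measurable.

**Definition 1.** *Let $0<\alpha\le\bar\alpha\le\xi$. A run satisfies the $(\alpha,\bar\alpha)$-averaged RRC if, almost surely,*

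$$\liminf_{t\to\infty}\frac1t\sum_{k<t}\alpha_k\ge\alpha,\qquad\text{where }\ \alpha_k=\min\{\mathbb E[a_k\mid\mathcal F_k],\bar\alpha\}.$$

The cap $\bar\alpha$ limits the credit earned by one iteration. For deterministic answers and $\bar\alpha=\xi$, the definition only asks that the long-run mean of $a_k$ be at least $\alpha$. Positivity of $\alpha$ is necessary, since the answers $G_k=0$ reveal nothing.

The step sizes $\mu_0\beta^k$ of [1] fail under this condition. If the first $k_0$ answers vanish, the remaining steps have total length at most $\xi\mu_0\beta^{k_0}/(1-\beta)$, which can be arbitrarily small.

### 3.2 The Multiscale Method on the Grassmannian

The method keeps weighted models of the distance to the target. A model gains weight when its gradient agrees with the answer. We query where the weighted average of the models is nearly stationary, so that no answer can raise the total weight by much.

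This query rule is an instance of defensive forecasting [11]. We also use weight sharing among experts [12], online gradient ascent [13], and Schoenberg's representation of distance by Gaussians [14]. The main new step is a way of refining the scale at a cost that depends on neither the dimension nor $\kappa$ (Lemmas 2 and 3).

**Scales.** Fix integers $\ell\ge4$, $n\ge128\ell$ and $J$. Put $r_i=5nRe^{-i}$ and $\delta_J=nr_J$, and assume $\delta_J\le R$.

Let $\psi$ be the feature map of the Gaussian kernel, with values in a Hilbert space $\mathcal H$. Thus $\langle\psi(x),\psi(v)\rangle=e^{-\|x-v\|^2/2}$ and $\|D\psi(x)g\|=\|g\|$. For $0\le i<J$, define elements of $\mathcal H_i=L^2([r_{i+1},r_i],d\sigma/\sigma;\mathcal H)$ by

$$\Psi_i(v)=\big(\psi(v/\sigma)\big)_\sigma,\qquad \Phi_i(x)=-\sqrt{2/\pi}\,\big(\sigma\psi(x/\sigma)\big)_\sigma .$$

The measure has mass one, so

$$\|\Psi_i(v)\|=1,\qquad \|\Psi_i(v)-\Psi_i(v')\|\le\frac{\|v-v'\|}{r_{i+1}},\qquad \|D\Phi_i(x)g\|\le\|g\|. \tag{2}$$

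Let $\mathcal N$ be a standard normal variable. Differentiating under the integral gives

$$\nabla_x\langle\Phi_i(x),\Psi_i(v)\rangle=q_i(\|x-v\|)\frac{x-v}{\|x-v\|},\qquad q_i(d)=\mathbb P\Big(\frac d{r_i}\le|\mathcal N|<\frac d{r_{i+1}}\Big), \tag{3}$$

with value zero at $x=v$. The sum $q=\sum_{i<J}q_i$ satisfies

$$0\le q\le1,\qquad q(d)\ge1-2/n\quad\text{for }\delta_J\le d\le5R. \tag{4}$$

**Cells and models.** A *cell* $(v,j)$, with $v\in\mathcal M$ and level $0\le j<J$, represents the guess that the target is within $r_j$ of $v$. Its *model of depth $m$*, for $0\le m\le n/4$, is

$$h(x)=\sum_{i<j}\langle\Phi_i(x),\Psi_i(v)\rangle+\sum_{i<J}\omega_i\langle\Phi_i(x),\theta_i\rangle,\qquad
\omega_i=\begin{cases}e^{i+1-j},&i<j,\\ 1,&j\le i\le j+m,\\ e^{j-i},&i>j+m.\end{cases}$$

Each model has its own parameters $\theta_i$ in the unit balls of $\mathcal H_i$. We have $\sum_i\omega_i\le m+4$, so (2) and (3) give $\|\nabla h\|\le m+5\le n/2$.

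Write $x_{\rm in}=x(B_{\rm in})$, and let $\nu(x)$ be the tangential part of $(x-x_{\rm in})/\|x-x_{\rm in}\|$.

---

**Algorithm 1** Multiscale Search

**Initialization:** one cell $(x_{\rm in},0)$ of weight 1. Repeat the following *window*, stopping as soon as $T$ queries have been made.

1. For each cell of weight $w$, create its models of depths $0\le m\le n/4$, with weights $2^{-m-1}w$ and all $\theta_i=0$.
2. Perform $n^2$ steps of the following form.
   - Let $H$ be the weighted average of all models. Visit a point $x=x(B)$ within $4R$ of $x_{\rm in}$ such that
   $$\text{(a) }\|\operatorname{grad}H(x)\|\le1/n,\quad\text{or}\quad\text{(b) }\|x-x_{\rm in}\|\ge3R\ \text{ and }\ \langle\nabla H(x),\nu(x)\rangle\le1/n.$$
   - If (a) holds, query $B$, receive $G$, and set $g=(GB^\top+BG^\top)/(\sqrt2\xi)$. Otherwise set $g=\nu(x)$ without a query.
   - Put $z_i=D\Phi_i(x)g$. For each model let $y=\langle\nabla h(x),g\rangle$. Multiply its weight by $1+y/n$, and replace each $\theta_i$ by the projection of $\theta_i+z_i/(n+y)$ onto the unit ball.
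3. Give each cell $(v,j)$ the total weight $w$ of its models. It keeps $w/2$. For each $m$ with $\ell\le m<J-j$, it divides $2^{-m}w$ evenly among the cells $(v',j+\lfloor m/2\rfloor)$, $v'\in\mathcal C_{j,m}$. Discard unused weight and merge equal cells.

---

A point as in step 2 exists. Indeed, a minimizer of $H$ over $\{x\in\mathcal M:\|x-x_{\rm in}\|\le4R\}$ satisfies (a) if it is interior and (b) otherwise. All choices are made measurably.

**The lists.** Let $Z_i$ be the sum of the $z_i$ over the window. For $0\le m<J-j$ define the *peak set*

$$P_{j,m}=\big\{v\in\mathcal M:\ \langle Z_{j+m},\Psi_{j+m}(v)\rangle>e^{-m}(\|Z_{j+m}\|+n)\big\}.$$

We consider two rules.

- *Net rule:* $\mathcal C_{j,m}$ is a maximal subset of $P_{j,m}$ with pairwise distances greater than $r_{j+\lfloor m/2\rfloor}$.
- *Visit rule:* $\mathcal C_{j,m}$ is the set of points visited in the window. This rule requires $\ell^2\ge\log n$.

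### 3.3 Convergence Analysis

All proofs are in the supplementary material.

#### 3.3.1 A fixed number of queries

**Proposition 1.** *Under either rule, Algorithm 1 stops after $O(T+\ell nJ)$ steps. For every sequence of answers and every $B^\star$ with $\rho(B_{\rm in},B^\star)\le R$,*

$$\sum_{k<T}q(d_k)\,a_k\le\xi\Big(\frac{32\ell T}{n}+65\,\ell nJ\Big). \tag{5}$$

By (4), the factor $q(d_k)$ is nearly one unless $d_k<\delta_J$. A large total alignment therefore forces many queries close to the target. For $\kappa=\xi/\alpha\ge1$ set

$$\ell=\begin{cases}4&\text{(net rule)},\\ 4+\lceil\sqrt{\log\kappa}\,\rceil&\text{(visit rule)},\end{cases}\qquad n=\lceil132\,\ell\kappa\rceil. \tag{6}$$

In the second case $\log n\le(\ell-4)^2+\log(133\ell)\le\ell^2$, as required.

**Theorem 1.** *Let $0<\delta\le R$. Run Algorithm 1 with (6), $J=\lceil\log(5n^2R/\delta)\rceil$ and*

$$T\ge260\,\ell n\kappa J=\Theta\big(\ell^2\kappa^2\log(2\kappa R/\delta)\big).$$

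*If $\frac1T\sum_{k<T}a_k\ge\alpha$, then at least $T/(2\kappa)$ of the queries satisfy $\rho(B_k,B^\star)\le\delta$.*

*Under the visit rule, the run takes $\operatorname{poly}(T,D)$ arithmetic operations and evaluations of explicit one-dimensional Gaussian integrals.*

The net rule has $\ell=4$. Its dependence on $\kappa$ and $\delta$ cannot be improved as $\delta\to0$, even on the smallest Grassmannian.

**Proposition 2.** *Let $\kappa\ge4$, $25R^2\le1/\kappa$ and $p=\lfloor\kappa^2/16\rfloor$, and let $T$ be a positive multiple of $p$. Consider any deterministic method on $\mathbb G(1,2)$ that queries within $4R$ of $B_{\rm in}$. There are answers and a target within $R$ of $B_{\rm in}$ such that*

$$\frac1T\sum_{k<T}a_k\ge\alpha\qquad\text{and}\qquad\min_{k<T}d_k\ge\frac{R}{4T}\,11^{-T/p}.$$

#### 3.3.2 An R-linearly convergent sequence

Theorem 1 does not say which queries are the close ones. We shortlist the frequently visited points and then compare them, as in noisy binary search [15].

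Let $\mu=\bar\alpha/\alpha$ and $\Lambda=\lceil4\mu\rceil$. A *phase* that starts at time $s$ ends at time $\Lambda s$. Given subspaces $A,A'$, their *midpoint* is spanned by the bisectors of their pairs of principal vectors.

---

**Algorithm 2** Search and Selection

**Initialization:** output $B_{\rm in}$, and query it enough times that $\delta_J\le R/3$ in step 1. Repeat the following *stage*.

1. Run Algorithm 1 afresh for one phase, of length $T$, with (6) and $J=\lfloor T/(520\,\ell n\kappa)\rfloor$.
2. Keep the queries of this phase that are within $R+\delta_J$ of $B_{\rm in}$ and within $2\delta_J$ of at least $T/(4\mu)$ queries of the phase. Shortlist a maximal subset with pairwise distances greater than $4\delta_J$.
3. While two listed points $A,A'$ remain, query their midpoint $M$ for one phase. Let $\bar g$ be the mean of the answers, embedded and scaled as in Algorithm 1. Delete $A$ if $\langle\bar g,x(M)-x(A)\rangle\le0$, and delete $A'$ otherwise.
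4. If a point remains, make it the output.

---

**Theorem 2.** *Let $\widehat B_t$ be the output of Algorithm 2 after $t$ queries. Under the $(\alpha,\bar\alpha)$-averaged RRC, $\widehat B_t$ converges R-linearly to $B^\star$ almost surely. More precisely, for an absolute constant $c_0>0$,*

$$\limsup_{t\to\infty}\frac1t\log\operatorname{dist}(\widehat B_t,B^\star)\le-\frac{c_0}{\ell^2\kappa^2\,(5\mu)^{8\mu}}.$$

For bounded $\mu$, the net rule gives an exponent of order $\kappa^{-2}$, as in [1]. Without a cap we have $\mu=\kappa$. The exponent is then much smaller, but still free of the dimension.

**Corollary 1.** *Suppose the $(\alpha_0,\epsilon,B^\star)$-RRC holds with $\|\mathcal G(B)\|\le\xi$. Assume $R\le\epsilon/8$ and $\bar\alpha:=\alpha_0-25R^2\xi>0$. Let an adversary replace $\mathcal G(B_k)$ by arbitrary tangent directions of norm at most $\xi$, on a set of times of upper density at most $\eta<\bar\alpha/(\bar\alpha+\xi)$. Then Theorem 2 applies with $\alpha=\bar\alpha-\eta(\bar\alpha+\xi)$.*

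Indeed, every query has $\operatorname{dist}(B_k,B^\star)\le5\sqrt2R\le\epsilon$. Lemma 1 gives $a_k\ge\bar\alpha$ at uncorrupted times, and $a_k\ge-\xi$ always. Apply Theorem 2 to each realization.

The setting of [1, Theorem 1] reduces to the case $\eta=0$. Take $R=\min\{\epsilon/8,\frac1{10}\sqrt{\alpha_0/\xi}\}$. From any point within $\epsilon$ of the target, $O((\xi/\alpha_0)^2\log(\epsilon/R))$ iterations of the method of [1] supply $B_{\rm in}$. Corollary 1 then holds with $\mu=1$ and $\alpha\ge3\alpha_0/4$.

## 4 Applications

### 4.1 DPCP for Robust Subspace Learning from a Stream

Dual Principal Component Pursuit (DPCP) seeks a basis $B^\star$ of the orthogonal complement of an inlier subspace $\mathcal S$. Suppose one unit vector $\tilde x_k$ arrives at each time. The loss $\|B^\top\tilde x_k\|$ has the Riemannian subgradient

$$G_k=(I-B_kB_k^\top)\tilde x_ks_k^\top,\qquad s_k=B_k^\top\tilde x_k/\|B_k^\top\tilde x_k\|,$$

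where $0/0=0$. Thus $\xi=1$. After seeing $B_k$, an adversary secretly chooses one of three types for $\tilde x_k$, and this choice is included in $\mathcal F_k$.

- An *inlier* lies in $\mathcal S$ and has $\mathbb E[|b^\top\tilde x_k|\mid\mathcal F_k]\ge c_{\min}$ for all unit $b\in\mathcal S$.
- A *random outlier* is uniform on the sphere given $\mathcal F_k$.
- An *adversarial outlier* is arbitrary.

**Corollary 2.** *Let $N_t$ and $M_t$ count the inliers and the adversarial outliers before time $t$, and put $\bar\alpha=(1-25R^2)c_{\min}$. If $\liminf_t(\bar\alpha N_t-M_t)/t\ge\alpha>0$ almost surely, then Algorithm 2 converges R-linearly to $\mathcal S^\perp$ almost surely, whatever the order of arrival.*

**Verification of the regularity condition.** We may assume $d_k>0$. For an inlier, $\Pi^\star\tilde x_k=0$, so

$$a_kd_k=\|B_k^\top\tilde x_k\|\,s_k^\top B_k^\top\Pi^\star B_ks_k\ge(1-d_k^2)\|B_k^\top\tilde x_k\|.$$

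Jensen's inequality, applied to the absolute values of the entries of $B_k^\top\tilde x_k$, gives

$$\mathbb E[\|B_k^\top\tilde x_k\|\mid\mathcal F_k]\ge c_{\min}\|(I-\Pi^\star)B_k\|=c_{\min}d_k.$$

For a random outlier, the reflection $2B_kB_k^\top-I$ preserves the law of $\tilde x_k$ and negates $G_k$. Hence $\alpha_k$ is at least $\bar\alpha$, $0$ and $-1$ for the three types, and Definition 1 holds. ∎

### 4.2 Orthogonal Dictionary Learning

Take $N$ samples from an orthogonal dictionary with Bernoulli–Gaussian coefficients of sparsity $\vartheta\in[1/D,1/2]$. Use coordinates in which the atoms are the $e_i$. We quote a result of Bai, Jiang and Sun [16], in the form given in [1, Theorem 3 and Corollary 2].

For $\zeta\in(0,1)$ and $N\ge CD^4\zeta^{-2}\vartheta^{-2}\log(D/\zeta)$, with high probability the mean $\ell_1$ loss satisfies (1) with target $e_i$ on the set $\{b:b_i^2\ge(1+\zeta)\max_{j\ne i}b_j^2\}$. The constants are $\alpha_0=\vartheta(1-\vartheta)\zeta D^{-3/2}/16$ and $\xi=2$.

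This set contains the ball $\operatorname{dist}(b,e_i)\le1/2$, so Corollary 1 applies with $\epsilon=1/2$. For small enough $R$, R-linear recovery of the atom therefore survives any density of corrupted subgradients below $\alpha_0/(\alpha_0+2)$.

## 5 Conclusion and Discussion

A positive time average of the alignment suffices for linear convergence on the Grassmannian. The optimal order of the query complexity is $\kappa^2\log(1/\delta)$ in every dimension. Three limitations remain.

**Computation.** We do not know how to implement the net rule in polynomial time. The visit rule is polynomial, but its constants are large and we have not tested it numerically.

**Initialization.** We assume $R\le1/10$. To average the original quotient (1) in place of $a_k$, Lemma 1 needs $R=O(\kappa^{-1/2})$.

**Selection.** The factor $(5\mu)^{8\mu}$ in Theorem 2 comes from the schedule of phases used to select one output. We do not claim that it is optimal.

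# Supplementary Material

Throughout, $u=x(B^\star)$. For a query with $d_k>0$, embedded point $x$ and scaled answer $g$, direct expansion gives

$$\Big\langle g,\frac{x-u}{\|x-u\|}\Big\rangle=\frac{a_k}{\xi}. \tag{7}$$

## A Proof of Lemma 1

Drop the index $k$. Put $P=\mathcal P_{B^\star}(B)$, $C=P^\top B$ and $Y=-(I-BB^\top)P$. The singular value decomposition of $B^{\star\top}B$ shows that $C$ is symmetric with eigenvalues $\cos\phi_i$, that $\Pi^\star B=PC$, and that $Y^\top Y=I-C^2$. In particular $\|Y\|=d$.

Since $G$ is tangent, the two quotients are $\langle G,Y\rangle/\operatorname{dist}$ and $\langle G,YC\rangle/d$. They differ by at most $\xi\|(d/\operatorname{dist})I-C\|_{\rm op}$. The number $(d/\operatorname{dist})^2$ is a weighted mean of the $\cos^2(\phi_i/2)$. Hence $d/\operatorname{dist}$ and all eigenvalues of $C$ lie in $[\cos\phi_{\max},1]$. This interval has length at most $\sin^2\phi_{\max}\le d^2$. ∎

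The same computation shows that the tangential part of $(x-u)/\|x-u\|$ has norm $\|YC\|/d\ge\sqrt{1-d^2}$. Applied with $x_{\rm in}$ in place of $u$, this gives

$$\Big\|\nu(x)-\frac{x-x_{\rm in}}{\|x-x_{\rm in}\|}\Big\|\le\|x-x_{\rm in}\|. \tag{8}$$

## B Proof of Proposition 1

The next two lemmas concern one window, which may be incomplete.

**Lemma 2.** *Let $\ell\le m<J-j$. Under either rule, $|\mathcal C_{j,m}|\le e^{2\ell m}$, and every point of $P_{j,m}$ is within $r_{j+\lfloor m/2\rfloor}$ of $\mathcal C_{j,m}$.*

*Proof.* Put $i=j+m$, so that $r_{j+\lfloor m/2\rfloor}\ge e^{m/2}r_i$.

For the net rule, let $v_1,\dots,v_p\in P_{j,m}$ be separated as the rule requires. For $a\ne b$,

$$\langle\Psi_i(v_a),\Psi_i(v_b)\rangle\le\exp(-e^m/2)\le e^{-2m-1},$$

because $m\ge4$. Pairing $\sum_a\Psi_i(v_a)$ with $Z_i/\|Z_i\|$ yields

$$p^2e^{-2m}\le\Big\|\sum_a\Psi_i(v_a)\Big\|^2\le p+p^2e^{-2m-1}.$$

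Thus $p\le2e^{2m}\le e^{2\ell m}$. Maximality gives the covering property.

For the visit rule, the size is at most $n^2\le e^{2\ell^2}\le e^{2\ell m}$. Let $v\in P_{j,m}$. By (3), the values $q_i(\|x-v\|)$ at the visited points sum to more than $ne^{-m}$. One of them therefore exceeds $e^{-m}/n$. Since $q_i(d)\le e^{-d^2/(2r_i^2)}$, that point satisfies

$$\|x-v\|^2\le r_i^2(2m+2\log n)\le r_i^2(2m+2m^2)\le r_i^2e^m.\qquad∎$$

Define the *gain* of the window as $\Gamma=\sum_{i<J}\langle Z_i,\Psi_i(u)\rangle$. By (3),

$$\Gamma=\sum_{\text{steps}}q(\|x-u\|)\Big\langle g,\frac{x-u}{\|x-u\|}\Big\rangle\le n^2. \tag{9}$$

**Lemma 3.** *Let $(v,j)$ be a cell with $\|v-u\|\le r_j$. Let $m$ be the largest index with $u\in P_{j,m}$, or $m=0$ if there is none. At the end of step 2, the total weight of the cell's models is at least its starting weight times $\exp(\Gamma/n-32m-18)$.*

*Proof.* First suppose $m>n/4$. The model of depth zero has $|y|\le5$, so it alone contributes a factor of at least $\frac12(1-5/n)^{n^2}\ge e^{-7n-1}$. By (9), $-7n-1\ge\Gamma/n-8n-1\ge\Gamma/n-32m-1$.

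Now suppose $m\le n/4$, and consider the model of depth $m$. Compare its parameters with the fixed choice

$$\theta_i^*=\begin{cases}(\Psi_i(u)-\Psi_i(v))/\omega_i,&i<j,\\ \Psi_i(u),&j\le i\le j+m,\\ Z_i/\|Z_i\|,&i>j+m,\end{cases}$$

where $0/0=0$. By (2), $\|\theta_i^*\|\le1$. With these parameters, the value of $y$ at a step would be

$$y^*=\sum_{i\le j+m}\langle z_i,\Psi_i(u)\rangle+\sum_{i>j+m}e^{j-i}\langle z_i,\theta_i^*\rangle .$$

The first sum has absolute value at most one by (3), so $|y^*|\le2$.

For $i>j+m$, maximality of $m$ gives $e^{j-i}\|Z_i\|\ge\langle Z_i,\Psi_i(u)\rangle-ne^{j-i}$. Hence $\sum_{\text{steps}}y^*\ge\Gamma-n$. Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we obtain

$$\sum_{\text{steps}}\log(1+y^*/n)\ge\Gamma/n-5. \tag{10}$$

Put $b_i=z_i/(n+y)$, so that $\|b_i\|\le2/n$. Concavity of the logarithm gives

$$\log(1+y^*/n)-\log(1+y/n)\le\frac{y^*-y}{n+y}=\sum_i\omega_i\langle b_i,\theta_i^*-\theta_i\rangle .$$

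Projection is nonexpansive, so the updated parameter $\theta_i^+$ satisfies

$$2\langle b_i,\theta_i^*-\theta_i\rangle\le\|\theta_i-\theta_i^*\|^2-\|\theta_i^+-\theta_i^*\|^2+4/n^2 .$$

Over the window, the inner products for each $i$ therefore sum to at most $5/2$. Together with (10) and $\sum_i\omega_i\le m+4$, this gives

$$\sum_{\text{steps}}\log(1+y/n)\ge\Gamma/n-5-\tfrac52(m+4).$$

The model starts with the fraction $2^{-m-1}$ of the cell's weight, and the claim follows. ∎

*Proof of Proposition 1.* Consider the first $S$ steps. They occupy $W\le S/n^2+1$ windows. For the analysis, carry out step 3 after the last window even if it is incomplete.

In both cases (a) and (b), $\langle\nabla H(x),g\rangle\le1/n$. Each step thus multiplies the total weight by at most $1+n^{-2}$. Steps 1 and 3 do not increase it, so the final total is at most $e^W$.

We follow a sequence of cells $(v,j)$ with $\|v-u\|\le r_j$, starting from $(x_{\rm in},0)$. In each window take $m$ from Lemma 3.

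- If $m<\ell$, stay in the same cell. Step 3 lowers the logarithm of its weight by at most $1$.
- If $m\ge\ell$, then $u\in P_{j,m}$. Lemma 2 provides a suitable cell at level $j+\lfloor m/2\rfloor$. Moving to it lowers the logarithm of the weight by at most $m+2\ell m$.

Let $\Delta$ be the increase in level. In the second case $m\le3\Delta$ and $33m+2\ell m\le11\ell m$. In both cases, the logarithm of the followed weight therefore increases over the window by at least

$$\Gamma/n+1-32\ell-33\ell\Delta .$$

The increases $\Delta$ sum to less than $J$, and the followed weight ends at most $e^W$. Consequently

$$\sum_{\text{windows}}\Gamma\le n(32\ell W+33\ell J)\le\frac{32\ell S}n+65\ell nJ. \tag{11}$$

It remains to remove the steps without a query. At such a step, $3R\le\|x-x_{\rm in}\|\le4R$, so $2R\le\|x-u\|\le5R$. The angle between $x-x_{\rm in}$ and $x-u$ has cosine at least $\sqrt8/3$. By (8),

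$$\Big\langle\nu(x),\frac{x-u}{\|x-u\|}\Big\rangle\ge\frac{\sqrt8}3-4R\ge\frac12 .$$

By (4), the step contributes at least $0.49$ to the left side of (11). It contributes $32\ell/n\le1/4$ to the right side. A query contributes at least $-1$ to the left side, so only $O(T+\ell nJ)$ steps can precede the $T$-th query. Removing the steps without a query from both sides and using (7) and (9) proves (5). ∎

## C Proof of Theorem 1

**Accuracy.** We have $\delta_J\le\delta$. Let $K$ count the queries with $d_k\le\delta$. By (4), $\sum_k(1-q(d_k))a_k\le\xi(2T/n+K)$. Adding (5) gives

$$\alpha T\le\xi\Big(\frac{33\ell T}n+65\ell nJ+K\Big)\le\frac{\alpha T}4+\frac{\alpha T}4+\xi K.$$

Hence $K\ge T/(2\kappa)$.

**Running time under the visit rule.** There are $O(T)$ steps. Call $x_{\rm in}$ and the points visited so far *anchors*. Every cell is centered at an anchor, so there are $O(TJn)$ models.

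Each $\theta_i$ is a combination of the window's vectors $z_i$ with coefficients in $[0,2/n]$. We store these coefficients. All required inner products are then integrals in $\sigma$ of the Gaussian kernel and its derivatives. It remains to find a point satisfying (a) or (b).

The function $H$ is a linear combination, with absolute coefficient sum $O(nJ)$, of averages of functions $\sigma F((x-p)/\sigma)$. Here $p$ is an anchor, $\sigma\ge r_J$, and $F(w)$ is $e^{-\|w\|^2/2}$ or $\langle w,g\rangle e^{-\|w\|^2/2}$ with $\|g\|\le1$. In both cases $\|\nabla^2F(w)\|_{\rm op}=O(1/(1+\|w\|))$. Thus

$$\|\nabla^2H(x)\|_{\rm op}=O\big(nJ/\tau(x)\big),\qquad \tau(x):=r_J+\min_p\|x-p\| .$$

Within $4R$ of $x_{\rm in}$ we have $r_J\le\tau\le5R$. Also, $H$ is $n$-Lipschitz.

Start at $x_{\rm in}$. While neither (a) nor (b) holds, take the unit direction opposite to $\operatorname{grad}H$ if $\|x-x_{\rm in}\|<3R$, and opposite to $\nu$ otherwise. The derivative of $H$ in this direction is at most $-1/n$. Move $B$ by the length $s=c_1\tau(x)/(n^2J)$ and orthonormalize. The embedded point then differs from the straight step by $O(s^2)$.

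For a small absolute $c_1$, Taylor's theorem shows that $H$ falls by at least $s/(2n)$. The point stays within $4R$ of $x_{\rm in}$: a move of the first kind is shorter than $R$, and by (8) a move of the second kind reduces the distance.

Group the moves by the nearest anchor and by the dyadic interval $[t,2t)$ containing $\tau(x)$. There are $O(TJ)$ groups. The starting points in one group lie in a ball of radius $2t$, on which $H$ varies by at most $4nt$. Each move in the group lowers $H$ by at least $c_1t/(2n^3J)$, and $H$ never increases. Each group thus has $O(n^4J)$ moves, and the search ends after $O(Tn^4J^2)$ moves. Since $n,J\le T$, the total work is polynomial. ∎

## D Proof of Proposition 2

Parameterize lines by their angle to $B_{\rm in}$, and consider targets with angles in $[-R,R]$. Answer each query by $\pm\xi$ times the positively oriented unit tangent. Only finitely many lines can be queried in $T$ steps, and we exclude them as targets.

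For any remaining target, $a_k=\xi\varepsilon_k\cos\phi_k$. Here $\phi_k$ is the angle from the query to the target, and $\varepsilon_k=\pm1$ records whether the answer has the correct sign. Hence $a_k\ge\xi\varepsilon_k-25R^2\xi\ge\xi\varepsilon_k-\alpha$.

If the answers are independent uniform signs, so are the $\varepsilon_k$, because each query is determined by the earlier answers. A sum $X$ of $p$ such signs has $\mathbb EX^2=p$ and $\mathbb EX^4\le3p^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(X\ge\sqrt p/2)\ge3/32>1/11$.

With probability at least $11^{-T/p}$, this happens in all $T/p$ consecutive blocks. In that event the mean alignment is at least $\xi/(2\sqrt p)-\alpha\ge\alpha$.

By Fubini's theorem, one string of answers has mean alignment at least $\alpha$ for a set of target angles of measure at least $2R\cdot11^{-T/p}$. The intervals of radius $R\cdot11^{-T/p}/(2T)$ around its $T$ queries cover at most half of this measure. Choose a target outside them, and use $\sin\phi\ge\phi/2$ on $[0,\pi/2]$. ∎

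## E Proof of Theorem 2

Set $w_k=q(d_k)$ during search phases and $w_k=1$ otherwise. The variables $w_k(a_k-\mathbb E[a_k\mid\mathcal F_k])$ are bounded martingale differences. Their sums up to time $t$ are therefore $o(t)$ almost surely. Fix an outcome on which this and Definition 1 hold.

A phase starting at time $s$ has length $T=(\Lambda-1)s$. Since $\alpha_k\le\bar\alpha\le\alpha\Lambda/4$,

$$\sum_{\text{phase}}\alpha_k\ge\alpha\Lambda s-\bar\alpha s-o(s)\ge\tfrac34\alpha T-o(T). \tag{12}$$

**Search.** Let $K$ count the queries of a search phase with $d_k\le\delta_J$. Split $\alpha_k=w_k\alpha_k+(1-w_k)\alpha_k$. Then (4), (5) and the martingale estimate give

$$\sum_{\text{phase}}\alpha_k\le\xi\Big(\frac{33\ell T}n+65\ell nJ\Big)+\bar\alpha K+o(T)\le\tfrac38\alpha T+\bar\alpha K+o(T).$$

By (12), $K\ge T/(4\mu)$ in all late stages. These $K$ queries are within $2\delta_J$ of one another, so step 2 keeps them. Some shortlisted point is then within $5\delta_J$ of the target. In every stage the shortlist has at most $4\mu$ points, because the balls of radius $2\delta_J$ around them are disjoint.

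**Selection.** Listed points are within $4R/3$ of $B_{\rm in}$. The midpoint halves the principal angles, so $\rho(M,A)\le\rho(A,A')\le8R/3$. Thus $M$ is within $4R$ of $B_{\rm in}$.

Put $y=x(M)$ and $Q=2MM^\top-I$. The isometry $X\mapsto QXQ$ fixes $y$, exchanges $x(A)$ and $x(A')$, and negates tangent vectors at $y$. The two points are therefore equally far from $y$, and

$$\langle\bar g,y-x(A)\rangle=-\langle\bar g,y-x(A')\rangle .$$

So the deleted point $v$ always satisfies $\langle\bar g,y-v\rangle\le0$.

In late phases, (12) and the martingale estimate show that the mean alignment is at least $\alpha/2$. By (7),

$$\frac{\|y-u\|}{2\kappa}\le\langle\bar g,y-u\rangle\le\langle\bar g,v-u\rangle\le\|v-u\|,$$

which also holds when $y=u$. The surviving point $v'$ then satisfies

$$\|v'-u\|\le\|v-y\|+\|y-u\|\le\|v-u\|+2\|y-u\|\le5\kappa\|v-u\| .$$

Each comparison thus multiplies the smallest error on the list by at most $5\kappa$. The output of a late stage has error at most $5(5\kappa)^{4\mu}\delta_J$.

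**Rate.** A stage has at most $4\mu$ phases, so consecutive stages start at times with ratio at most $\Lambda^{4\mu}$. The output at time $t$ therefore comes from a stage that started no earlier than $t\Lambda^{-8\mu}$. Its search phase has length $T\ge t\Lambda^{-8\mu}$, and

$$\delta_J=5n^2Re^{-J}\le5n^2R\,\exp\Big(1-\frac{t}{520\,\ell n\kappa\,\Lambda^{8\mu}}\Big).$$

The bounds $n\le133\ell\kappa$, $\Lambda\le5\mu$ and $\operatorname{dist}\le\sqrt2\rho$ complete the proof. ∎
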